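# THE EXACT VALUE OF LEARNING THE PERTURBATION LAW IN DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

The perturbation law of a diffusion model can be learned, for instance by placing a nonparametric prior on latent noise scales. An unrestricted denoiser attains the same likelihood bound under every law, so any benefit must come from limited resources. We determine this benefit exactly for polynomial-size denoisers and one latent scale per coordinate. Let $G$ be the law of the noise precision $S$. Assuming one-way functions, we show that the functions describing how the best achievable loss depends on $G$ are, up to scaling and arbitrarily small error, precisely those of the form $\mathbb E_G[S\,T(G,S)]$, with $T$ nonincreasing and homogeneous of degree $-1$. This yields a formula for the worst-case loss ratio between any two laws. The largest possible gain over Gaussian noise is the peak-to-average ratio $\max S/\mathbb ES$. For precisions in $[1,\kappa]$, we also find the exact cost of allowing only $K$ atoms, which is a factor $1+\ln\kappa/(2K)+O(K^{-2})$. All upper bounds are unconditional, and the matching examples are efficiently samplable and two-valued.

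## 1 Introduction

Diffusion models usually corrupt data with Gaussian noise (Ho et al., 2020; Song et al., 2021). Heavy-tailed noise (Pandey et al., 2025) and learned coordinate-dependent schedules (Sahoo et al., 2024) can improve on this choice. Anonymous (2027) propose learning the entire law of a latent noise scale under a truncated Dirichlet-process prior. They argue that the best law depends on the resources of the learner, and they prove that their posterior concentrates on it. Their analysis leaves open what the objective looks like as a function of the law, how much optimizing it can gain, and how much truncation loses.

Existing theory gives examples of computational barriers. Montanari & Vu (2025) exhibit samplable distributions whose Gaussian denoisers are conjecturally intractable. Ghio et al. (2024) predict different barriers for Gaussian and erasure noise in spin glasses, and Chen & Wang (2026) separate noising processes by their query complexity. Aharoni & Pfister (2026) compare noising paths through conservation laws. Ambrogioni et al. (2026) find atomic optima for the allocation of training effort along one path. We seek a description of every possible dependence of the loss on the perturbation law.

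We give each coordinate an independent precision $S_i\sim G$ and measure a denoiser by its likelihood-weighted denoising score matching (DSM) loss. Call the best loss of an efficient denoiser, as a function of $G$, the *landscape* of the data. Our main theorem identifies the possible landscapes as

$$\Phi_T(G)=\mathbb E_{S\sim G}[S\,T(G,S)].$$

Here $T(G,s)$ can be read as the signal-to-noise level at which a coordinate of precision $s$ is resolved when the other precisions follow $G$. It obeys two constraints: less noise cannot delay resolution, and rescaling all precisions rescales time. There are no others.

Necessity follows by simulating one experiment from another, as in Blackwell (1953), with a separate simulation for each output coordinate. For sufficiency, we use the sharp threshold of pulse-position signalling (Gallager, 1968; Niles-Weed & Zadik, 2020). Under a scale mixture, a pulse behaves like an erasure channel whose erasure probability is a value of the distribution function of $G$. We can therefore encode keys that become readable on any prescribed monotone set of laws, and use them to control pseudorandom data.

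Several ingredients of this encoding are borrowed: wiretap coding (Wyner, 1975), monotone secret sharing (Benaloh & Leichter, 1988), and polarization of statistical distances (Sahai & Vadhan, 2003; Berman et al., 2019). Gupta et al. (2024) earlier hid cryptographic strings below a Gaussian noise level to prove hardness of posterior sampling. Ishai et al. (2022) used obfuscation to show that channel degradation governs computational wiretap coding.

The paper makes three contributions. (1) It characterizes the finite-resource loss landscapes. (2) It gives the exact worst-case ratio between any two perturbation laws. (3) It gives the exact cost of $K$ atoms, and shows that a list of laws within a factor $1+\varepsilon$ of optimal on all data needs $\exp(\Theta(1/\varepsilon))$ members.

## 2 Finite-Resource Loss Landscapes

Let $X\sim P$ take values in $\mathcal X^d$, where $\mathcal X$ is a finite set of integers. A *data sequence* $(P_d)$ has one distribution in each dimension and a fixed alphabet.

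### 2.1 Coordinatewise Latent-Scale Diffusion

Draw independent scales $\Lambda_i$ and hold them fixed along the variance-preserving process $X_{t,i}=a_tX_i+\sqrt{\Lambda_iv_t}\,Z_i$. Put $S_i=1/\Lambda_i$ and $\gamma=a_t^2/v_t$, and let $G$ be the law of $S_i$. After division by $a_t$, the observation is

$$Y_i=X_i+Z_i/\sqrt{\gamma S_i},\qquad Z\sim\mathcal N(0,I_d).$$

A denoiser $r(Y,S,\gamma)$ sees the scales. Over the full time range, its DSM loss with the reverse-diffusion weighting is

$$L(G,r)=\frac12\int_0^\infty\mathbb E\sum_{i=1}^dS_i\,(X_i-r_i(Y,S,\gamma))^2\,d\gamma.\tag{1}$$

This is the usual bound on negative log-likelihood. By the I-MMSE identity (Guo et al., 2005), its minimum over all measurable $r$ is the entropy $H(P)$, for every $G$. The corrected score risk of Anonymous (2027) is therefore $L(G,r)-H(P)$, and it ranks laws as $L$ does.

That paper shares one scale among all coordinates. In that case, the substitution $\gamma\mapsto\gamma S$ makes (1) an average of Gaussian losses, so the full-range landscape is constant. This is the schedule invariance of Kingma et al. (2021), and it is the reason we study one scale per coordinate. Dilating $G$ is also a time change. We accordingly work with the weakly compact set $\mathcal G_\kappa$ of laws on $[1,\kappa]$, where $\kappa>1$ is arbitrary. Gaussian noise is $\delta_1$.

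### 2.2 Efficient Denoisers

A denoiser of *size* $M$ is a Boolean circuit with at most $M$ gates and outputs in the convex hull of $\mathcal X$. Its real inputs are clipped to $[-2^M,2^M]$ and rounded down to multiples of $2^{-M}$. It may depend on $P$ and $G$. Finite-precision neural networks are included, however they were trained.

For a data sequence and a nonempty family $\mathcal F\subseteq\mathcal G_\kappa$, define

$$\mathfrak L^+(\mathcal F)=\inf_{k}\ \limsup_{d\to\infty}\ \frac1d\inf\{L(G,r):G\in\mathcal F,\ r\text{ of size }d^k\}.$$

Define $\mathfrak L^-$ with $\liminf$, and write $\mathfrak L^\pm(G)$ for a single law. The *worst-case ratio* is

$$\rho(\mathcal F\mid\mathcal F')=\sup\ \mathfrak L^+(\mathcal F)/\mathfrak L^+(\mathcal F'),$$

where the supremum is over data sequences with positive denominator.

**Assumption 2.1 (One-way functions).** *There exist one-way functions secure against polynomial-size circuits.*

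Under this assumption, there are polynomial-time generators of any polynomial stretch whose outputs no polynomial-size circuit distinguishes from uniform (Håstad et al., 1999).

### 2.3 Clocks

Write $cG$ for the law of $cS$, and $G'\succeq G$ for stochastic domination.

**Definition 2.2 (Clock).** *A clock is a function $T(G,s)\ge0$, defined for $s>0$ and laws $G$ with compact support in $(0,\infty)$, that is nonincreasing in both arguments and satisfies $T(cG,cs)=T(G,s)/c$. Its landscape is $\Phi_T(G)=\mathbb E_G[S\,T(G,S)]$. It is continuous if each $T(\cdot,s)$ is weakly continuous on the laws supported in any given compact interval.*

Let $q_G$ be the quantile function of $G$, and set

$$c(G'\mid G)=\min\{c:cG'\succeq G\}=\operatorname*{ess\,sup}\ q_G/q_{G'}.$$

Let $\mathcal Q$ be the set of $f:(0,\infty)\to[0,\infty)$ such that $f(s)$ is nondecreasing and $f(s)/s$ is nonincreasing. Such functions are locally Lipschitz. For laws $G_1,\dots,G_n$ and functions $f_k\in\mathcal Q$, the formula

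$$T(G,s)=\min_k\frac{f_k\big(c(G\mid G_k)\,s\big)}{s}\tag{2}$$

defines a clock.

## 3 Theoretical Guarantees

We show that denoisers induce clocks, and then that clocks arise from data. The resulting characterization reduces comparisons between laws to one-dimensional problems.

### 3.1 From Denoisers to Clocks

Models trained under finitely many laws can be reused under any other law.

**Theorem 3.1 (Transfer).** *Fix $\mathcal X,\kappa,n$ and $\varepsilon>0$. There is a polynomial $p$ such that the following holds for all large $d$ and every $P$. Let $G_1,\dots,G_n\in\mathcal G_\kappa$, and let $r_k$ have size $M$ and finite loss under $G_k$. Then there are $f_k\in\mathcal Q$ with $\mathbb E_{G_k}f_k(S)\le L(G_k,r_k)$ such that every $G\in\mathcal G_\kappa$ admits a denoiser $r$ of size $p(d,M)$ with*

$$L(G,r)\le(1+\varepsilon)\,\Phi_T(G)+1,$$

*where $T$ is the clock (2).*

The new denoiser adds noise to its input and calls one of the given denoisers for each coordinate. Appendix A contains the proof, which uses no hardness assumption.

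### 3.2 From Clocks to Data

The converse uses a single data sequence to control all laws at once.

**Theorem 3.2 (Realization).** *Under Assumption 2.1, let $T$ be a nonzero continuous clock and let $\varepsilon>0$. There are an efficiently samplable data sequence on a two-letter alphabet and a constant $a>0$ such that, for every nonempty $\mathcal F\subseteq\mathcal G_\kappa$,*

$$(1-\varepsilon)\,a\inf_{\mathcal F}\Phi_T\le\mathfrak L^-(\mathcal F)\le\mathfrak L^+(\mathcal F)\le(1+\varepsilon)\,a\inf_{\mathcal F}\Phi_T.$$

*If $T$ does not depend on $s$, one can also ensure $H(P_d)\ge(1-\varepsilon)\,ad\min_{\mathcal G_\kappa}\Phi_T$ for all large $d$.*

In the last case, the best law nearly attains the entropy, so its score risk is an arbitrarily small fraction of its loss. The construction is in Appendices B and C.

Call positive numbers $\phi_1,\dots,\phi_n$ *attainable* at $G_1,\dots,G_n$ if, for every $\varepsilon>0$, some data sequence and some $a>0$ put both $\mathfrak L^\pm(G_k)$ within a factor $1\pm\varepsilon$ of $a\phi_k$ for all $k$.

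**Theorem 3.3 (Characterization of landscapes).** *Under Assumption 2.1, positive numbers $\phi_k$ are attainable at $G_1,\dots,G_n\in\mathcal G_\kappa$ if and only if $\phi_k=\Phi_T(G_k)$ for some clock $T$ and all $k$.*

### 3.3 Exact Comparison of Two Laws

For two laws, the extremal clocks can be written down.

**Theorem 3.4 (Worst-case ratio).** *Under Assumption 2.1, let $S\sim G$ and $S'\sim G'$ with $G,G'\in\mathcal G_\kappa$. Then*

$$\rho(G'\mid G)=\sup_{0\ne f\in\mathcal Q}\frac{\mathbb Ef\big(c(G'\mid G)\,S'\big)}{\mathbb Ef(S)}.$$

*In particular, if $s_{\min}$ and $s_{\max}$ are the endpoints of the support of $G$, every data sequence satisfies*

$$\frac{s_{\min}}{\mathbb ES}\,\mathfrak L^+(G)\le\mathfrak L^+(\delta_1)\le\frac{s_{\max}}{\mathbb ES}\,\mathfrak L^+(G),\tag{3}$$

*and neither constant can be improved.*

Thus the possible gain over Gaussian noise comes from the least noisy coordinates, however rare they are. The possible loss comes from the noisiest ones. Theorems 3.3 and 3.4 are proved in Appendix D.

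### 3.4 The Cost of Truncation

Let $\mathcal A_K\subset\mathcal G_\kappa$ consist of the laws with at most $K$ atoms. In $\mathfrak L^+(\mathcal A_K)$, the locations and weights are chosen optimally for the data. For $\rho>1$, let $w_\rho$ be the bounded solution of

$$w_\rho(t)=1\quad(t<0),\qquad\rho\,w_\rho(t)=\int_{t-1}^tw_\rho(v)\,dv\quad(t\ge0).\tag{4}$$

**Theorem 3.5 (Exact cost of $K$ atoms).** *Under Assumption 2.1, $\rho(\mathcal A_K\mid\mathcal G_\kappa)$ is the unique $\rho_K>1$ with*

$$w_{\rho_K}(K-1)=1/\kappa.$$

*In particular, $\rho_1=\kappa$ and $\rho_K=1+\frac{\ln\kappa}{2K}+O_\kappa(K^{-2})$. The ratio is approached by data on which an unrestricted law comes within a factor arbitrarily close to one of the entropy.*

A similar cost applies to any finite list of candidate laws.

**Corollary 3.6 (Size of a competitive family).** *Under Assumption 2.1, the smallest finite $\mathcal F\subset\mathcal G_\kappa$ with $\rho(\mathcal F\mid\mathcal G_\kappa)\le1+\varepsilon$ satisfies $\ln|\mathcal F|=\Theta_\kappa(1/\varepsilon)$ as $\varepsilon\to0$.*

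Appendix E proves both statements.

## 4 Numerical Examples

Equation (4) describes the waiting-time tail of an M/D/1 queue with load $\lambda=1/\rho$. Erlang's formula gives

$$1-w_\rho(t)=(1-\lambda)\sum_{j=0}^{\lfloor t\rfloor}\frac{(\lambda(j-t))^j}{j!}\,e^{\lambda(t-j)}.$$

Anonymous (2027) use four atoms in a range with $\kappa=4$. Table 1 evaluates Theorem 3.5 for that range. With coordinatewise scales, four optimally placed atoms can cost 24% more nats than an unrestricted law, and never more.

Table 1: Worst-case cost of truncation for $\kappa=4$.

| $K$ | 1 | 2 | 3 | 4 | 64 |
|---|---|---|---|---|---|
| $\rho_K$ | 4 | 1.72 | 1.37 | 1.24 | 1.011 |

## 5 Discussion

For efficient denoisers, adding noise and rescaling time account for every relation between perturbation laws that holds on all data. This supports nonparametric learning of coordinatewise scales, since every fixed truncation loses a constant factor on some data. It also limits the benefit, through (3).

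The resource in our results is circuit size, and we do not analyze sample size or gradient training. The extremal data are cryptographic and sparse, and the constant $a$ shrinks with $\varepsilon$, so the results do not predict gains on natural images. Some hardness assumption is unavoidable for samplable examples: if counting problems had small circuits, their Bayes denoisers would too. The analogous characterization for other noise families remains open.

## References

Z. Aharoni and H. D. Pfister. Conservation laws for diffusion models. arXiv:2607.10067, 2026.

L. Ambrogioni et al. From atoms to entropy: Optimal noise allocation for diffusion training in the convex regime. arXiv:2607.20540, 2026.

Anonymous. Bayesian nonparametric diffusion models. Submitted to *ICLR*, 2027.

J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.

I. Berman, A. Degwekar, R. Rothblum, and P. Vasudevan. Statistical difference beyond the polarizing regime. *TCC*, 2019.

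D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.

S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

M. Chrobak, C. Kenyon, J. Noga, and N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.

R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

D. Ghio, Y. Dandi, F. Krzakala, and L. Zdeborová. Sampling with flows, diffusion and autoregressive neural networks: A spin-glass perspective. *PNAS*, 2024.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.

S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

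J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

Y. Ishai, A. Korb, P. Lou, and A. Sahai. Beyond the Csiszár–Körner bound: Best-possible wiretap coding via obfuscation. *CRYPTO*, 2022.

D. Kingma, T. Salimans, B. Poole, and J. Ho. Variational diffusion models. *NeurIPS*, 2021.

A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.

J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.

K. Pandey et al. Heavy-tailed diffusion models. *ICLR*, 2025.

A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *Journal of the ACM*, 2003.

S. Sahoo, A. Gokaslan, C. De Sa, and V. Kuleshov. Diffusion models with learned adaptive noise. *NeurIPS*, 2024.

Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

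A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

A. Wyner. The wire-tap channel. *Bell System Technical Journal*, 1975.

## A Transfer Between Perturbation Laws

Here we establish Theorem 3.1.

### A.1 Monotone error envelopes

For $\gamma,u>0$, let

$$e_k(\gamma,u)=\frac12\sum_i\mathbb E\big(X_i-r_{k,i}(Y,S,\gamma)\big)^2,$$

where the $i$-th expectation sets $S_i=u/\gamma$ and draws the other precisions from $G_k$. Define

$$\bar e_k(\gamma,u)=\inf_{\tilde\gamma\le\gamma,\ \tilde u\le u}e_k(\tilde\gamma,\tilde u),\qquad f_k(s)=s\int_0^\infty\bar e_k(\gamma,\gamma s)\,d\gamma=\int_0^\infty\bar e_k(u/s,u)\,du.$$

The envelope $\bar e_k$ is nonincreasing in both arguments. The first integral shows that $f_k(s)/s$ is nonincreasing, and the second that $f_k$ is nondecreasing. Since $\bar e_k\le e_k$, we have $\mathbb E_{G_k}f_k(S)\le L(G_k,r_k)<\infty$. Hence $f_k\in\mathcal Q$.

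### A.2 Simulation

Let $[x]$ denote $x$ truncated to a fixed number of significant binary digits, so that $x/\beta\le[x]\le x$ with $\beta^3\le1+\varepsilon$. Fix the target law $G$ and put $c_k=c(G\mid G_k)$.

For $\gamma<d^{-3}$, output a fixed letter. For $\gamma>d$, output the nearest letter. These ranges contribute $o(1)$ to the loss. For the remaining times, compute coordinate $i$ as follows.

1. Choose $k$ minimizing $f_k(c_k[S_i])$.
2. From a table indexed by $([\gamma],[S_i])$, read $\tilde\gamma\le[\gamma]/(\beta c_k)$ and $\tilde u\le[\gamma][S_i]$ that minimize $e_k$ over this region to within $d^{-3}$.
3. For $j\ne i$, independently draw $\tilde S_j\le\beta c_k[S_j]$ conditionally on $[S_j]$, with marginal law $G_k$. This is possible because the law of $\beta c_k[S_j]$ dominates $c_kG\succeq G_k$. Set $\tilde S_i=\tilde u/\tilde\gamma$.
4. Every $j$ now satisfies $\tilde\gamma\tilde S_j\le\gamma S_j$. Add independent Gaussian noise of variance $1/(\tilde\gamma\tilde S_j)-1/(\gamma S_j)$ to $Y_j$, obtaining $\tilde Y_j$. Return $r_{k,i}(\tilde Y,\tilde S,\tilde\gamma)$.

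Given $S_i=s$, this is exactly the experiment in the $i$-th term of $e_k(\tilde\gamma,\tilde u)$. The choices in steps 1 and 2 depend on $(\gamma,s)$ but not on $i$. The loss is therefore the $G$-average over $s$ of a quantity at most

$$s\int_0^\infty\bar e_k\Big(\frac{\gamma}{\beta^2c_k},\frac{\gamma s}{\beta^2}\Big)d\gamma+o(1)=\beta^2f_k(c_ks)+o(1)\le\beta^3\min_lf_l(c_ls)+o(1).$$

The last step uses $f_k(c_ks)\le\beta f_k(c_k[s])$ and step 1. The average is at most $(1+\varepsilon)\Phi_T(G)+o(1)$.

### A.3 Circuit size

The table has $O(\log d)$ entries. Conditionally on $X$ and the scales, each $\tilde Y_j$ is Gaussian with variance at least $1/(\kappa d)$. It lies within $\delta$ of a rounding boundary of $r_k$ with probability at most $2^{O(M)}\sqrt{\kappa d}\,\delta$. Computing with polynomially many digits, and saturating on overflow, thus changes the digits passed to $r_k$ with probability at most $2^{-d}$. This adds $o(1)$ to the loss.

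All random choices can be made in advance: the standard Gaussians, and one draw of $\tilde S_j$ for each $k$ and each of the finitely many values of $[S_j]$. By averaging, some fixed choice has no larger loss. Hardwiring its leading digits gives the required circuit. ∎

## B Keys Released by the Perturbation Law

In this appendix, coordinates take values in $\{0,A\}$ for a large integer $A$. Under a law $\nu$, we observe independent $u_i\sim\nu$ and $Y_i=X_i+Z_i/\sqrt{u_i}$. The diffusion at time $\gamma$ corresponds to $\nu=\gamma G$.

### B.1 A single pulse

Place the value $A$ at a uniform position $I$ among $n$ coordinates, with zeros elsewhere. Let $p_i$ be the posterior probability of $I=i$, and put $\theta=2\ln n/A^2$.

**Lemma B.1 (Pulse threshold).** *Fix $\alpha,\Theta>0$. Uniformly in $\nu$ and in $\theta\le\Theta$, as $A\to\infty$,*

$$\mathbb E[p_I;\ u_I\le\theta-\alpha]+\mathbb E[1-p_I;\ u_I\ge\theta+\alpha]\to0.$$

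*Proof.* We have $p_i=R_i/\sum_jR_j$, where $R_i=\exp(Au_iY_i-A^2u_i/2)$ is the likelihood ratio against the zero signal. Let $\mathbb E_0$ denote expectation under that signal, and put $t_\pm=ne^{\pm\alpha A^2/4}$. Then

$$\mathbb E[p_I;R_I\le t_-]=\frac1n\sum_i\mathbb E_0[R_ip_i;R_i\le t_-]\le\frac{t_-}n,\qquad\mathbb E[1-p_I;R_I\ge t_+]\le\frac{\mathbb E\sum_{i\ne I}R_i}{t_+}\le\frac n{t_+}.$$

Given $u_I=u$, the variable $\ln R_I$ is $\mathcal N(A^2u/2,A^2u)$. The probability of $R_I>t_-$ when $u\le\theta-\alpha$, and that of $R_I<t_+$ when $u\ge\theta+\alpha$, are each at most $\exp(-\alpha^2A^2/(32(\Theta+\alpha)))$. ∎

### B.2 Encoding one bit

An *encoder* is a randomized map from a sign $\sigma$ to a string in $\{0,A\}^b$, using finitely many fair coins. For uniform $\sigma$, let $\hat\sigma$ be its posterior mean and put $\eta(\nu)=\mathbb E\hat\sigma^2$.

We combine encoders in two ways. Their *product* encodes uniformly random signs whose product is $\sigma$, one with each encoder. It has $\eta=\prod_k\eta_k$. Their *concatenation* encodes $\sigma$ independently with each. The Bhattacharyya coefficient $\mathbb E\sqrt{1-\hat\sigma^2}$ is multiplicative under concatenation and lies in $[1-\eta,\,1-\eta/2]$. Concatenation therefore gives

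$$1-\exp\Big(-\tfrac12\sum_k\eta_k\Big)\le\eta\le2\sum_k\eta_k.\tag{5}$$

Call a pair $(U,V)$ of sets of laws *separable* if, for every $\delta>0$ and all sufficiently large $A$, some encoder has $\eta\ge1-\delta$ on $U$ and $\eta\le\delta$ on $V$.

**Lemma B.2 (Separation).** *Let $U,V$ be compact sets of laws on a compact interval in $(0,\infty)$. If no member of $V$ dominates a member of $U$, then $(U,V)$ is separable.*

*Proof.* If either set is empty, use a constant encoder or send the sign directly. Otherwise take $\nu\in U$ and $\nu'\in V$. Since $\nu'\not\succeq\nu$, there are $t,\alpha>0$ and $1>a>b>0$ such that

$$\nu\in O=\{\mu:\mu(u>t+\alpha)>a\},\qquad\nu'\in O'=\{\mu:\mu(u\ge t-\alpha)<b\}.$$

Both sets are weakly open.

Take $n=2^{\lceil tA^2/(2\ln2)\rceil}$ positions and give them balanced signs $\sigma_i$. Encode $\sigma$ by a pulse at a uniform position of that sign. Given $I$, the other positions are exchangeable, so

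$$\eta=\mathbb E\Big[\sigma_I\sum_i\sigma_ip_i\Big]=\mathbb Ep_I-\frac{1-\mathbb Ep_I}{n-1}.$$

Fix $a>a'>b'>b$. For large $A$, Lemma B.1 gives $\eta\ge a'$ on $O$ and $\eta\le b'$ on $O'$. Take a product of $j$ copies, and concatenate $\lceil(a'b')^{-j/2}\rceil$ such products. Letting $j$ grow in (5) shows that $(O,O')$ is separable.

If finitely many pairs $(U_k,V_k)$ are separable, products separate $(\bigcap U_k,\bigcup V_k)$ and concatenations separate $(\bigcup U_k,\bigcap V_k)$. For fixed $\nu$, cover $V$ by finitely many sets $O'$. The first operation separates an open neighborhood of $\nu$ from $V$. Cover $U$ by finitely many of these neighborhoods and apply the second operation. ∎

### B.3 Encoding a key

**Lemma B.3 (Locks).** *Let $U,V$ be as in Lemma B.2 and fix a sufficiently large $A$. A key of $\lceil d^{1/3}\rceil$ bits has an efficient randomized encoding in $o(d)$ coordinates with the following properties. Uniformly over $U$, a polynomial-size circuit recovers the key with probability $1-o(1)$. Uniformly over $V$, the observations under any two keys are within $o(1)$ in total variation.*

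*Proof.* Start from an encoder with $\delta=0.01$. On $U$, the likelihood-ratio decision errs with probability $(1-\mathbb E|\hat\sigma|)/2\le0.005$. A finite-precision version errs with probability at most $0.01$.

Encode each key bit by concatenating $\lceil d^{1/4}\rceil$ products of $\lceil\log_2d\rceil$ copies. The total length is $O(d^{7/12}\log d)$. On $U$, multiplying the decisions within a product gives correlation $\Omega(d^{-0.03})$ with the bit. A majority vote then fails with probability $\exp(-\Omega(d^{0.19}))$.

On $V$, inequality (5) gives $\eta\le d^{-6}$ for large $d$. The total variation distance for one bit is $\mathbb E|\hat\sigma|\le d^{-3}$. Sum both bounds over the key bits. ∎

We call this encoding a *lock* for $(U,V)$.

## C Realization of a Clock

We now prove Theorem 3.2. Every pair $(G,s)$ lies between two dilations of $(\delta_1,1)$, so a nonzero clock is positive. Normalize $T(\delta_1,1)=1$. For $G\in\mathcal G_\kappa$ and $s\in[1,\kappa]$, we then have $1/\kappa\le T(G,s)\le1$ and $1/\kappa\le\Phi_T(G)\le\kappa$. We assume $\varepsilon\le1/\kappa$ and obtain relative error $O_\kappa(\varepsilon)$, which suffices.

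### C.1 Common structure

The data consist of locks for a fixed number of independent uniform keys, followed by $m=(1-o(1))d/N$ blocks of $N$ coordinates and fewer than $N$ padding zeros. Each block contains one pulse. The pulse positions are formed from pseudorandom expansions of the keys.

We will have $N\le e^{\Theta A^2/2}$, with $\Theta$ chosen before $A$. All locks concern laws on $[\varepsilon,8\Theta\kappa]$. We write $o_A(1)$ for errors that vanish as $A\to\infty$, and $o(1)$ for errors that vanish as $d\to\infty$ with $A$ fixed. All of them are uniform in $G\in\mathcal G_\kappa$.

Define the normalized block error

$$E(\gamma)=\frac1{mA^2}\,\mathbb E\sum_{i\text{ in blocks}}S_i(X_i-r_i)^2.$$

Rounding $Y_i$ to the nearest letter has mean squared error at most $A^2e^{-\gamma A^2/8}$, so it costs at most $4\kappa$ per coordinate in (1). The coordinates outside the blocks can thus be handled at cost $o(d)$. On the blocks, rounding gives $\int_{8\Theta}^\infty E(\gamma)\,d\gamma=o_A(1)$. With $a=A^2/(2N)$, it remains to show that the best efficient value of $\int_0^{8\Theta}E(\gamma)\,d\gamma$ is $\Phi_T(G)+O_\kappa(\varepsilon)$.

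**Lemma C.1 (Hidden keys).** *Suppose $\gamma G$ belongs to the set $V$ for certain locks. Replace the corresponding pseudorandom strings by independent uniform strings. For each fixed $k$, this changes $E(\gamma)$ by $o(1)$, uniformly over $G$, $\gamma$ and denoisers of size $d^k$.*

*Proof.* The random error averaged in $E(\gamma)$ is bounded by the constant $\kappa N$. First put independent dummy keys in these locks. By Lemma B.3, this changes $E(\gamma)$ by $o(1)$.

Suppose that replacing the strings now changes it by a constant for infinitely many $d$. By averaging, fix the scales, noises, locks and all other randomness while preserving the gap. The digits of each $Y_i$ are then a hardwired function of $X_i\in\{0,A\}$. A polynomial-size circuit can build the blocks from the strings, run the denoiser, and accept with probability proportional to its error. This distinguishes a fixed number of independent generator outputs from uniform, a contradiction. ∎

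For a uniform pulse among a known set of candidates, the smallest normalized error is

$$\mathbb E\sum_iS_i\,p_i(1-p_i)=\mathbb E[S_I(1-p_I)],\qquad S_I\sim G.\tag{6}$$

The posterior mean attains it. By symmetry, that rule has the same error for every true position.

### C.2 General clocks

Put $h=\varepsilon^2/2$, $J=\lceil(\kappa+1)/h\rceil$ and $\Theta=\kappa+2$. For $1\le j\le J$, lock key $j$ for

$$U_j=\{\nu:T(\nu,jh)\le1/(1+\varepsilon)\},\qquad V_j=\{\nu:T(\nu,jh)\ge1\}.$$

Continuity and monotonicity of $T$ give the hypotheses of Lemma B.2.

Let $b=\lceil hA^2/(2\ln2)\rceil$ and $N=2^{bJ}$. A pulse position consists of $J$ digits of $b$ bits. The expansion of key $j$ supplies digit $j$ of every block. When $j$ digits are unknown, the threshold $\theta$ of Lemma B.1 lies in $[jh,jh+h/2]$ for large $A$.

Fix $\gamma\in[\varepsilon,8\Theta]$. Since $T$ is nonincreasing in $s$, there are integers $0\le j_-\le j_+\le J$ such that $\gamma G\in V_j$ exactly for $j\le j_-$, and $\gamma G\in U_j$ exactly for $j>j_+$.

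**Lower bound.** Apply Lemma C.1 to the first $j_-$ keys and reveal the other keys. The blocks become independent uniform pulses among $2^{bj_-}$ candidates. By (6) and Lemma B.1, every polynomial-size denoiser has

$$E(\gamma)\ge\mathbb E[S;\ \gamma S\le(j_--1)h]-o_A(1)-o(1).$$

Suppose $\gamma\le T(G,s)/(1+\varepsilon)$, and let $j=\lfloor\gamma s/h\rfloor+2$. Then $j\le J$ and $\gamma s+h<jh\le(1+\varepsilon)\gamma s$. Hence

$$T(\gamma G,jh)\ge T\big((1+\varepsilon)\gamma G,(1+\varepsilon)\gamma s\big)=\frac{T(G,s)}{(1+\varepsilon)\gamma}\ge1.$$

Thus $j\le j_-$ and $\gamma s\le(j_--1)h$. Integration gives

$$\int_0^{8\Theta}E(\gamma)\,d\gamma\ge\frac{\Phi_T(G)}{1+\varepsilon}-\kappa\varepsilon-o_A(1)-o(1).$$

**Upper bound.** Output zero for $\gamma<\varepsilon$. Otherwise decode the keys with $j>j_+$ and apply the posterior-mean rule to the remaining candidates. The index $j_+$ is monotone in $\gamma$, so its jump times can be hardwired to $d$ digits. Blocks have constant size, so the circuit has polynomial size and finite precision costs $o(1)$. By (6) and Lemma B.1,

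$$E(\gamma)\le\mathbb E[S;\ \gamma S<(j_++1)h]+o_A(1)+o(1).$$

If $\gamma s<(j_++1)h$, then $j_+h>\gamma s-h\ge\gamma s/(1+\varepsilon)$. In particular $j_+\ge1$, and

$$\frac1{1+\varepsilon}<T(\gamma G,j_+h)\le\frac{(1+\varepsilon)T(G,s)}\gamma.$$

Therefore

$$\int_0^{8\Theta}E(\gamma)\,d\gamma\le(1+\varepsilon)^2\Phi_T(G)+\kappa\varepsilon+o_A(1)+o(1).$$

Taking $A$ large proves the first assertion of Theorem 3.2.

### C.3 Matching the entropy

Suppose $T(G,s)=T(G)$, and let $\phi=\min_{\mathcal G_\kappa}\Phi_T\in[1/\kappa,1]$. Use one key, locked for $U=\{T\le1/(1+\varepsilon)\}$ and $V=\{T\ge1\}$. For a large integer $B$, set

$$n=2^{\lceil B\phi A^2/(2\ln2)\rceil},\qquad N=2^{\lceil(B+\kappa+1)A^2/(2\ln2)\rceil},\qquad\Theta=B+\kappa+2.$$

Arrange the blocks in groups of $B$, padding with at most $BN$ zeros. Each group receives an independent uniform message $I\in\{0,\dots,n-1\}$. Its block $t$ has a pulse at $\pi_t+I\bmod N$, where the offsets $\pi_t$ of all blocks come from the generator. Given the key, the data determine the messages. Hence

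$$H(P_d)\ge(m/B)\ln n\ge(1-o(1))\,ad\phi.$$

For $\varepsilon\le\gamma\le T(G)$, Lemma C.1 replaces the positions by independent uniform ones. Their threshold exceeds $\gamma S+1$, so $E(\gamma)\ge\mathbb ES-o_A(1)-o(1)$. This gives the lower bound.

For the upper bound, output zero until $\gamma=(1+\varepsilon)T(G)$, at cost $(1+\varepsilon)\Phi_T(G)$. After that time, decode the key. The $n$ messages of a group then correspond to disjoint sets of $B$ coordinates. Precision-weighted averaging within each set gives a pulse experiment with precision $W=\gamma(S_1+\dots+S_B)$ and threshold at most $B\phi+1$. By Lemma B.1,

$$E(\gamma)\le\kappa\,\mathbb P(W<B\phi+2)+o_A(1)+o(1).$$

The probability is zero for $\gamma\ge3$. For smaller $\gamma$, we have $\mathbb EW\ge(1+\varepsilon)B\phi$ and $\operatorname{Var}W\le9\kappa^2B$. Chebyshev's inequality makes the probability at most $\varepsilon$ for large $B$. Choosing $B$ and then $A$ completes the proof of Theorem 3.2. ∎

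## D Characterization and Pairwise Ratios

### D.1 Continuous approximations

Let $c_J(G'\mid G)$ be the maximum of $\int_Iq_G/\int_Iq_{G'}$ over the dyadic intervals $I\subset(0,1)$ of length $2^{-J}$. As a function of $G'$, it is a continuous clock that does not depend on $s$. By Lebesgue differentiation, $c_J$ increases to $c$.

For any clock $T$, the functions $f_k(s)=sT(G_k,s)$ belong to $\mathcal Q$, because $T(G,s)/\beta\le T(G,\beta s)\le T(G,s)$ for $\beta\ge1$. With $c=c(G_l\mid G_k)$, they satisfy

$$f_l(s)=cs\,T(cG_l,cs)\le f_k(cs).\tag{7}$$

Conversely, if functions $f_k\in\mathcal Q$ satisfy $f_l(s)\le f_k(c(G_l\mid G_k)s)$ for all $k,l,s$, then the clock (2) has $sT(G_l,s)=f_l(s)$.

### D.2 Proof of Theorem 3.3

Given a clock, form these $f_k$ and replace $c$ by $c_J$ in (2). The result is a continuous clock whose landscape converges to $\Phi_T$ at each $G_k$. Theorem 3.2 gives attainability.

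Conversely, suppose the $\phi_k$ are attainable and fix $\varepsilon$. For large $d$, choose polynomial-size denoisers with losses at most $(1+2\varepsilon)ad\phi_k$. The clock of Theorem 3.1 has $\Phi_T(G_k)\le(1+2\varepsilon)ad\phi_k$. The transferred denoisers also have polynomial size, so $(1+\varepsilon)\Phi_T(G_k)+1\ge(1-2\varepsilon)ad\phi_k$ for large $d$.

Divide $T$ by $ad$ and let $\varepsilon\to0$, taking $d$ large each time. We obtain functions $f_k\in\mathcal Q$ that satisfy the inequalities (7) and have $\mathbb E_{G_k}f_k\to\phi_k$. They are bounded at $1$, and hence locally equi-Lipschitz. An Arzelà–Ascoli limit preserves the inequalities and defines the required clock through (2). ∎

### D.3 Proof of Theorem 3.4

Theorem 3.1 with $n=1$ gives the upper bound on $\rho(G'\mid G)$. For the lower bound, apply Theorem 3.3 to the clock $f(c(\cdot\mid G)s)/s$.

We have $c(\delta_1\mid G)=s_{\max}$ and $f(S)\ge Sf(s_{\max})/s_{\max}$. Likewise, $c(G\mid\delta_1)=1/s_{\min}$ and $f(S/s_{\min})\le f(1)S/s_{\min}$. Both inequalities are equalities for $f(s)=s$, which proves (3) and its sharpness. ∎

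### D.4 One law against a family

**Lemma D.1.** *Under Assumption 2.1, for every closed nonempty $\mathcal F\subseteq\mathcal G_\kappa$ and every $G\in\mathcal G_\kappa$,*

$$\rho(\mathcal F\mid\mathcal G_\kappa)\ge\inf_{G'\in\mathcal F}\frac{c(G'\mid G)\,\mathbb ES'}{\mathbb ES}.$$

*This bound is approached by data on which the loss of $G$ is within a factor arbitrarily close to one of the entropy.*

*Proof.* The landscape $c_J(G'\mid G)\mathbb ES'$ is at least $\mathbb ES$, with equality at $G'=G$. It is continuous and increases with $J$. Since $\mathcal F$ is compact, its minimum over $\mathcal F$ converges to the infimum of its limit. Apply both assertions of Theorem 3.2. ∎

## E Finite Families of Scales and Laws

### E.1 A rounding problem

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and let $N$ be independent of them with $\mathbb P(N\ge j)=\rho^{-j}$. Equation (4) defines a monotone contraction, whose fixed point is

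$$w_\rho(t)=\mathbb P(U_1+\dots+U_N>t).$$

On $[0,\infty)$, this function is Lipschitz and strictly decreasing, with $w_\rho(0)=1/\rho$. For fixed $t\ge0$, it decreases continuously and strictly from $1$ to $0$ as $\rho$ increases. Thus $\rho_K$ is well defined.

For a finite set $\mathcal B\subset[1,\kappa]$, let $\lceil s\rceil_{\mathcal B}$ be its least element that is at least $s$, or $\infty$ if there is none. The upper bound below adapts the randomly shifted grids of online bidding (Chrobak et al., 2008).

**Lemma E.1 (Optimal upward rounding).**

$$\sup_{\nu\in\mathcal G_\kappa}\ \inf_{|\mathcal B|\le K}\ \frac{\mathbb E_\nu\lceil S\rceil_{\mathcal B}}{\mathbb E_\nu S}=\rho_K.$$

*Proof.* Write $\rho=\rho_K$, $w=w_\rho$ and $\ell=K-1$. For $U$ uniform on $(0,1)$, let

$$\mathcal B_U=\{\kappa w(U+j):j=-1,\dots,\ell-1\}.$$

If $s=\kappa w(t)$ with $0\le t\le\ell$, then $\mathbb E\lceil s\rceil_{\mathcal B_U}=\kappa\int_{t-1}^tw=\rho s$. These values of $s$ fill $[1,\kappa/\rho]$. For larger $s$, the rounded value is $\kappa\le\rho s$. This proves the upper bound.

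For the lower bound, define $\tau\in[0,\ell]$ by

$$\mathbb P(\tau\ge t)=F(t):=\frac{1-w(\ell-t)}{1-w(\ell)},\qquad t\ge0,$$

and put $S=\kappa w(\tau)$. Adding a vanishing mass at $\kappa$ forces $\kappa\in\mathcal B$, so it suffices to consider such sets. Moving the other points down if necessary, write them as $\kappa w(t_j)$ with $0\le t_1\le\dots\le t_\ell\le\ell$. Define

$$D(t)=\mathbb E\big[(w(\tau-1)-w(t))_+;\ \tau\ge t\big].$$

The rounded value is $\kappa$ when $\tau<t_1$. It is $\kappa w(t_j)$ when $t_j\le\tau<t_{j+1}$, where $t_{\ell+1}=\infty$. Hence

$$\kappa^{-1}\,\mathbb E\lceil S\rceil_{\mathcal B}\ge\mathbb Ew(\tau-1)-\sum_{j=1}^\ell D(t_j),$$

with equality for each $\mathcal B_U$.

The function $D$ is Lipschitz on $[0,\ell]$, and almost everywhere

$$D'(t)=F'(t)\big(w(t-1)-w(t)\big)-w'(t)\big(F(t)-F(t+1)\big).$$

By (4), $\rho w'(t)=w(t)-w(t-1)$ and $\rho F'(t)=F(t+1)-F(t)$. Therefore $D'=0$. Every $\mathcal B$ thus costs at least as much as every $\mathcal B_U$, and the average cost of the latter is $\rho\,\mathbb ES$. ∎

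### E.2 Proof of Theorem 3.5

Take $G\in\mathcal G_\kappa$ and a denoiser of finite loss, and let $f$ be given by Theorem 3.1 with $n=1$. We may assume $f\ne0$. Apply the upper bound of Lemma E.1 to $\nu(ds)\propto(f(s)/s)\,G(ds)$, obtaining a set $\mathcal B$. The law $G'$ of $S'=\lceil S\rceil_{\mathcal B}$, with $S\sim G$, belongs to $\mathcal A_K$ and has $c(G'\mid G)\le1$. Thus

$$\mathbb Ef\big(c(G'\mid G)S'\big)\le\mathbb E\big[\lceil S\rceil_{\mathcal B}\,f(S)/S\big]\le\rho_K\,\mathbb Ef(S).$$

Theorem 3.1 now gives $\rho(\mathcal A_K\mid\mathcal G_\kappa)\le\rho_K$.

Conversely, let $G'\in\mathcal A_K$ and $c=c(G'\mid G)$. Let $\mathcal B$ consist of the atoms of $cG'$, capped at $\kappa$. A monotone coupling gives $c\,\mathbb ES'\ge\mathbb E_G\lceil S\rceil_{\mathcal B}$. The set $\mathcal A_K$ is closed, so Lemmas D.1 and E.1 give the matching lower bound and the entropy statement.

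Finally, write $\rho_K=(e^\Delta-1)/\Delta$. The function $e^{-\Delta t}$ solves the integral equation in (4). Comparing values on $[-1,0)$ gives $e^{-\Delta(t+1)}\le w(t)\le e^{-\Delta t}$ for $t\ge0$. At $t=K-1$ with $K\ge2$, this yields $\ln\kappa/K\le\Delta\le\ln\kappa/(K-1)$, and the expansion follows. ∎

### E.3 Proof of Corollary 3.6

Monotone functions from $(0,1)$ to $[1,\kappa]$ can be covered by $\exp(O_\kappa(1/\varepsilon))$ brackets of $L^1$ width $\varepsilon$ (van der Vaart & Wellner, 1996, Theorem 2.7.5). In each bracket, take the supremum of the quantile functions it contains. These suprema define a family in which every $G$ has a dominating $G'$ with $\mathbb ES'-\mathbb ES\le\varepsilon$. For $f\in\mathcal Q$ and $s'\ge s\ge1$, we have $f(s')-f(s)\le(s'-s)f(1)$ and $f(s)\ge f(1)$. Theorem 3.1 therefore bounds the ratio by $1+\varepsilon$.

Conversely, suppose a finite $\mathcal F$ has ratio at most $1+\varepsilon$. By Lemma D.1, every $G$ has some $G'\in\mathcal F$ and $c\in[1/\kappa,\kappa]$ with

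$$\|cq_{G'}-q_G\|_1=c\,\mathbb ES'-\mathbb ES\le\kappa\varepsilon.$$

Rounding $c$ to a multiple of $\varepsilon$ produces a $2\kappa\varepsilon$-net of all quantile functions, of size $O_\kappa(|\mathcal F|/\varepsilon)$.

For $\omega\in\{0,1\}^n$, consider the quantile function equal to $1+(\kappa-1)(j-1+\omega_j)/n$ on the $j$-th of $n$ equal intervals. The Gilbert–Varshamov bound gives $e^{\Omega(n)}$ of these at pairwise $L^1$ distance at least $(\kappa-1)/(4n)$. Taking $n$ to be a small constant multiple of $1/\varepsilon$ yields $\ln|\mathcal F|=\Omega_\kappa(1/\varepsilon)$. ∎
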